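\documentclass[12pt]{article}

\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathbf{Vol}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ME}{\mathsf{E}\,}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\begin{center}
{\Large \bf Can Another Feasible Set or Another Objective\\[4pt]
Rescue Monte Carlo Optimization in High Dimensions?}

\vskip .2in
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The exponential sample size found by Polyak and Shcherbakov for a linear function on a ball
is shown to be necessary, with the same base, for every feasible set of the same volume
and every objective with a random linear term.
\end{abstract}

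\section{Introduction}

The Monte Carlo method of optimization, or pure random search, returns the best of $N$ points drawn
uniformly from the feasible set. Polyak and Shcherbakov~\cite{PS} showed that it fails in high dimensions
even for a linear objective. Their main theorem gives the exact sample size needed for accuracy~$\delta$
on the unit Euclidean ball $B\subset\R^n$; for fixed $\delta$ it is of order
$\sqrt n\,(2\delta-\delta^2)^{-(n+1)/2}$. They also treat particular linear functions on the box and on
the $l_1$-ball. Each of these results comes from computing the volume of a cap, which leaves open whether
some other problem is much more favorable to the method.

Related work does not settle this. Pepelyshev, Zhigljavsky and \v{Z}ilinskas~\cite{PZZ} show that general
random search cannot be guaranteed to locate an optimizer in large dimensions. Small caps of general convex
bodies are described by the theory of B\'ar\'any and Larman~\cite{BL}, with constants depending on~$n$.
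Results on half-space depth~\cite{BGP} give exponential bounds with unspecified bases, and concern caps
through a typical point rather than caps of a given height.

Here we extend the theorem of~\cite{PS} to all feasible sets and all objectives, with no loss in the base.
Let $Q$ be \emph{any} compact set with the volume of~$B$, let $f$ be \emph{any} bounded Borel function on it,
and let $c$ be uniform on~$B$. We prove that a uniform point of~$Q$ maximizes $f(x)+c^\top x$ to
within~$\delta\in(0,1)$ with probability at most
\begin{equation}
\label{intro}
\sqrt{\pi(n+2)}\;(2\delta-\delta^2)^{n/2}.
\end{equation}
For all $n$ and $\delta$ this is optimal up to the factor $\pi(n+2)$. The random term plays the same role as
in smoothed analysis~\cite{ST}, except that it removes exceptionally easy instances instead of hard ones.

We then return to linear functions on convex bodies. Among bodies of a given volume, the ball is the
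easiest one up to a factor $22(n+2)^{3/2}$, uniformly in~$\delta$. If the error is measured relative to the
optimal value, a similar comparison holds after $\delta$ is divided by the normalized volume product of the body,
which is at least~$1/4$. This correction cannot be dropped: we exhibit a polytope on which, for small relative
accuracy, \emph{every} linear function needs exponentially fewer samples than on the ball.

The proofs use the observation that the optimality gap is a Fenchel--Young gap. Small values of such gaps are
estimated in entropic optimal transport by means of Minty's coordinates; see Carlier, Pegon and
Tamanini~\cite{CPT} and Malamut and Sylvestre~\cite{MS}. In place of~\eqref{intro}, that method gives
$\delta^{n/2}\vol(Q+B)/\vol(Q)$, which is at least $(4\delta)^{n/2}$ and is unbounded over sets of a given volume.
Korsky~\cite{Kor} bounds incidence operators defined by a small Fenchel--Young gap, uniformly over convex functions,
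with constants depending on the dimension. To reach the correct base we need an operator bound with the
\emph{sharp} constant. This is Theorem~\ref{th:kernel}, which extends the sharp Young inequality for the Gaussian
kernel~\cite{Be,BrL} to all Fenchel--Young gaps. Its proof uses a coordinatewise splitting of the gap, which also
appears in~\cite{Kor}, and Lieb's idea of rotating a product of extremizers~\cite{Lieb}. A sharp
inequality for the Laplace transform of a different kind, a reverse one with exponents below unity, is due to
Nakamura and Tsuji~\cite{NT}.

Section~\ref{S:statement} sets up the problems and lists the known facts that we use.
Arbitrary sets are treated in Section~\ref{S:any} and convex sets in Section~\ref{S:convex}.
The last section records what remains open.

\section{Statement of the Problem}
\label{S:statement}

\subsection{A Motivating Example}
\label{ssec:example}

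No exponential lower bound can hold for every individual problem. As noted in~\cite{PS}, $59$ samples find the
maximum of $x_1$ on $[-1,1]^n$ to within $0.1$ with probability $0.95$, in any dimension. The reason is that
the maximum is attained on a whole facet, and this property disappears when the objective is tilted.
One might try to design a set and a nonlinear objective which remain easy under most small tilts.
We shall determine how far such a design can go.

\subsection{The Two Notions of Accuracy}

Let $Q\subset\R^n$ be a compact set of positive volume and let $f\colon Q\to\R$ be a bounded Borel function.
For $c\in\R^n$ and $x\in Q$ define the objective, its optimal value and the optimality gap by
$$
g_c(x)=f(x)+c^\top x,\qquad \eta^*(c)=\sup_Q g_c,\qquad D(x,c)=\eta^*(c)-g_c(x).
$$
We write $\cU(Q)$ for the uniform distribution on $Q$, and
$R=\bigl(\vol(Q)/\vol(B)\bigr)^{1/n}$ for the radius of the ball with the same volume.

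\vskip .1in
{\bf I. Absolute Accuracy:} The vector $c$ ranges over $\sigma B$, where $\sigma>0$, and a point $x$ is
\emph{successful} if $D(x,c)\le\delta\sigma R$. The factor $\sigma R$ only fixes the units.

\vskip .1in
{\bf II. Relative Accuracy:} The set $Q$ is a convex body with the origin in its interior, $f=0$, and $x$ is
\emph{successful} if $D(x,c)\le\delta\eta^*(c)$.

\vskip .1in
For $Q=B$, $f=0$ and $\|c\|=\sigma=1$, both notions reduce to the one in~\cite[Theorem~1]{PS}.
We ask for the least number $N_{\min}$ of independent samples from $\cU(Q)$ which contain a successful point with
probability at least $p\in(0,1)$. Put
$$
\cN(q)=\frac{\ln(1-p)}{\ln(1-q)}\quad\mbox{for } 0<q<1,\qquad \cN(q)=0\quad\mbox{for } q\ge1.
$$
If one sample succeeds with probability $q(c)\in(0,1)$, then $N_{\min}=\lceil\cN(q(c))\rceil$.
If $c$ is random and independent of the samples, Jensen's inequality gives
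$\ME(1-q(c))^N\ge(1-\ME q(c))^N$. Therefore
\begin{equation}
\label{jensen}
\ME q(c)\le\bar q\quad\Longrightarrow\quad N_{\min}\ge\cN(\bar q),
\end{equation}
both for the random objective and for at least one fixed value of~$c$. By Markov's inequality, we also have
$N_{\min}\ge\cN(\bar q/\tau)$ for all fixed $c$ outside a set of probability at most~$\tau$.
So it suffices to study a single sample.

\subsection{Supporting Material}

Throughout, $\kappa_n=\sqrt{\pi(n+2)}$. The first fact is the theorem to be extended.

\begin{fact}[{\cite[Theorem 1]{PS}}]
\label{f:ball}
For a nonzero linear function on $B$ and relative accuracy $\delta\in(0,1)$, we have
$N_{\min}=\lceil\cN(q_n(\delta))\rceil$, where
$$
q_n(\delta)=\beta_n\int_{1-\delta}^1(1-t^2)^{(n-1)/2}\dd t,\qquad
\beta_n=\frac{\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)},
$$
is the relative volume of a cap of height $\delta$.
\end{fact}

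We shall use the estimates
\begin{equation}
\label{cap}
\frac{(2\delta-\delta^2)^{(n+1)/2}}{\sqrt2\,\kappa_n}\;\le\; q_n(\delta)\;\le\;(2\delta-\delta^2)^{n/2}.
\end{equation}
For the left one, insert a factor $t$ in the integral and apply $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ with
$x=\frac n2+1$. The right one holds because the cap lies in a ball of radius $\sqrt{2\delta-\delta^2}$.

Below, $\|F\|_r$ is the norm in $L_r$, and a prime on an exponent denotes the conjugate exponent.

\begin{fact}[\cite{Be,BrL}]
\label{f:young}
Let $1<r,\nu,s<\infty$ satisfy $1/r+1/\nu=1+1/s$, and put $Y_r=\bigl(r^{1/r}/(r')^{1/r'}\bigr)^{1/2}$.
Then $\|F*G\|_s\le Y_rY_\nu Y_{s'}\|F\|_r\|G\|_\nu$ for functions on~$\R$.
\end{fact}

Given $\rho\in(0,1)$, we always set
\begin{equation}
\label{exponents}
r=1+\rho,\qquad s=r'=\frac{1+\rho}{\rho},\qquad
C_\rho=\sqrt{1-\rho^2}\,\Bigl(\frac{2\pi\rho}{1-\rho^2}\Bigr)^{1/s},
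\end{equation}
so that $1<r<2<s$. Take $\nu=s/2$ and $G(t)=e^{-t^2/2}$ in Fact~\ref{f:young}. Since
$Y_r^2Y_\nu(2\pi/\nu)^{1/s}=C_\rho$, convolution with $e^{-t^2/2}$ maps $L_r(\R)$ to $L_s(\R)$ with norm at
most~$C_\rho$.

For a convex body $Q$ with the origin in its interior, define the support function, the polar body and the normalized
volume product by
$$
h(c)=\max_{x\in Q}c^\top x,\qquad Q^\circ=\{c\colon h(c)\le1\},\qquad
m(Q)=\Bigl(\frac{\vol(Q)\vol(Q^\circ)}{\vol(B)^2}\Bigr)^{1/n}.
$$

\begin{fact}
\label{f:product}
If the centroid of $Q$ is the origin, then $m(Q)\le1$ (the Blaschke--Santal\'o inequality, see~\cite{Sch}).
We always have $m(Q)\ge1/4$, and $m(Q)\ge1/2$ if $Q=-Q$ (Kuperberg~\cite{Ku}).
\end{fact}

\section{Main Results: Arbitrary Sets}
\label{S:any}

\subsection{A Sharp Inequality for the Optimality Gap}

Call a kernel $K$ on $\R^n\times\R^n$ \emph{admissible} if
$$
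K(x,y)=a(x)\,b(y)\,e^{x^\top y}\le1\quad\mbox{for all } x,y,
$$
where $a,b\colon\R^n\to[0,\infty)$ are Borel functions. The function $e^{-D(x,y)}$, extended by zero for
$x\notin Q$, is admissible, and so is $e^{-\|x-y\|^2/2}$. The latter turns out to have the largest norm.

\begin{theorem}
\label{th:kernel}
Let $\rho\in(0,1)$, with $r$ and $C_\rho$ as in~\eqref{exponents}. For every admissible kernel $K$ and all
nonnegative $F,G\in L_r(\R^n)$,
$$
\iint K(x,y)F(x)G(y)\dd x\dd y\;\le\;C_\rho^{\,n}\,\|F\|_r\|G\|_r .
$$
Equality holds for $K(x,y)=e^{-\|x-y\|^2/2}$ and $F(x)=G(x)=e^{-(1-\rho)\|x\|^2/(2\rho)}$.
\end{theorem}

\begin{proof}
The equality is a Gaussian integral. To prove the inequality, fix $\varepsilon>0$ and, in every dimension, put
$w(x)=e^{-\varepsilon\|x\|^2}$. For a bounded Borel kernel $K$, let $\|K\|$ be the norm from $L_r$ to $L_s$ of the operator
$$
T_KF(y)=w(y)\int K(x,y)\,w(x)F(x)\dd x .
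$$
This norm is monotone on nonnegative kernels, and H\"older's inequality gives
\begin{equation}
\label{holder}
\|K\|\le\Bigl(\iint|K(x,y)\,w(x)w(y)|^s\dd x\dd y\Bigr)^{1/s}.
\end{equation}
Hence the supremum $M_n$ of $\|K\|$ over admissible kernels is finite and positive. Write $M=M_1$.
We shall show that $M_n\le M^n$ and $M\le C_\rho$. The theorem then follows by monotone convergence as
$\varepsilon\to0$.

Two preliminary remarks are needed. First, for kernels with values in $[0,1]$,
\begin{equation}
\label{usc}
\limsup_j K_j\le K\ \mbox{ a.e.}\quad\Longrightarrow\quad\limsup_j\|K_j\|\le\|K\|.
\end{equation}
This follows from $K_j\le K+(K_j-K)_+$, from~\eqref{holder}, and from dominated convergence.

Second, for a Borel function $a\colon\R^n\to[0,\infty)$ put
$$
S_a(y)=\sup_x a(x)e^{x^\top y},\qquad K_a(x,y)=\frac{a(x)e^{x^\top y}}{S_a(y)},
$$
with $K_a(x,y)=0$ when $S_a(y)$ is $0$ or $\infty$. The kernel $K_a$ is admissible and is unchanged when $a$ is
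multiplied by a positive constant. Let $\cL_n$ be the class of upper semicontinuous log-concave functions
$\R^n\to[0,\infty)$. If $K=a(x)b(y)e^{x^\top y}$ is admissible and nonzero, then $\tilde a=1/S_b$ belongs to $\cL_n$,
and $a\le\tilde a$, $b\le1/S_{\tilde a}$. Thus $K\le K_{\tilde a}$, and $M_n=\sup_{a\in\cL_n}\|K_a\|$.

\medskip
{\bf Step 1: Splitting off one coordinate.}
Let $n\ge2$ and $a\in\cL_n$. Write $x=(z,t)$ and $y=(z',t')$ with $t,t'\in\R$, and put
$$
a_z(t)=a(z,t),\qquad H(z,t')=S_{a_z}(t').
$$
The function $H$ is Borel, being the increasing limit of the upper semicontinuous functions
$\max_{|t|\le j}a(z,t)e^{tt'}$. Moreover, $S_a(y)=\sup_zH(z,t')e^{z^\top z'}$. Define
$\widetilde K_{t'}(z,z')=H(z,t')e^{z^\top z'}/S_a(y)$ if $0<S_a(y)<\infty$, and $\widetilde K_{t'}(z,z')=0$ otherwise.
For each $t'$ this is an admissible kernel in dimension $n-1$, and
$$
K_a(x,y)=K_{a_z}(t,t')\,\widetilde K_{t'}(z,z').
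$$
Indeed, both sides vanish if $S_a(y)\in\{0,\infty\}$ or $H(z,t')=0$. In the remaining case $H(z,t')$ is finite and
cancels.

For a Borel function $F\ge0$ in $L_r$, put $F_z(t)=F(z,t)$ and $W(z,\cdot)=T_{K_{a_z}}F_z$. Then
$(T_{K_a}F)(\cdot,t')=T_{\widetilde K_{t'}}W(\cdot,t')$. Since $s>r$, Minkowski's integral inequality yields
\begin{align}
\|T_{K_a}F\|_s
&\le M_{n-1}\Bigl(\int\|W(\cdot,t')\|_r^s\dd t'\Bigr)^{1/s}
 \le M_{n-1}\Bigl(\int\|W(z,\cdot)\|_s^r\dd z\Bigr)^{1/r}\notag\\
&\le M_{n-1}\Bigl(\int\|K_{a_z}\|^r\,\|F_z\|_r^r\dd z\Bigr)^{1/r}.\label{split}
\end{align}
In particular $M_n\le M_{n-1}M$, so $M_n\le M^n$.

\medskip
{\bf Step 2: An extremal function on the line.}
Call $a\in\cL_1$ \emph{extremal} if $\|K_a\|=M$. Take $a_j\in\cL_1$ with $\|K_{a_j}\|\to M$.
By~\eqref{holder} and the decay of $w$, there are $\theta>0$ and a bounded sequence $(x_j,y_j)$ such that
$K_{a_j}(x_j,y_j)\ge\theta$ for large~$j$. Normalize $a_j(x_j)=1$ and put $b_j=1/S_{a_j}$. Then
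$$
b_j(y)\le e^{-x_jy},\qquad a_j(x)\le\frac{e^{-xy_j}}{b_j(y_j)}\le\theta^{-1}e^{(x_j-x)y_j}.
$$
These functions are log-concave, hence unimodal, so they have uniformly bounded variation on each bounded interval.
By Helly's selection theorem, they converge pointwise along a subsequence. The limit kernel is admissible and has
norm $M$ by~\eqref{usc}. By the second remark above, an extremal function~$a$ exists.

Fix such an $a$ and write $T=T_{K_a}$. Let $J$ be the interior of the interval $\{a>0\}$; it is nonempty since $M>0$.
By~\eqref{holder}, $T$ is a norm limit of operators of finite rank, so it is compact. As $L_r$ is reflexive, there is
$F\ge0$ with $\|F\|_r=1$ and $\|TF\|_s=M$. The function $G=(TF/M)^{s-1}$ satisfies $\|G\|_r=1$ and
$\int F\,T^*G=M\ge\|T^*G\|_s$. By the equality case of H\"older's inequality,
$$
MF(x)^{r-1}=T^*G(x)=w(x)a(x)\int\frac{e^{xy}\,w(y)G(y)}{S_a(y)}\dd y\quad\mbox{a.e.}
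$$
The last integral is positive for some $x$, hence for all $x$. After a change on a null set, $F$ is therefore Borel
and positive everywhere on~$J$.

\medskip
{\bf Step 3: Limits of extremal functions.}
Suppose that extremal functions $u_j$ converge, outside a finite set, to a function $u\in\cL_1$ which is positive on
some open interval. We claim that $u$ is extremal. The restriction of $u$ to the interval $\{u>0\}$ is continuous,
so omitting finitely many points does not change the supremum defining~$S_u$. Hence $\liminf S_{u_j}\ge S_u>0$
everywhere, and $\limsup K_{u_j}\le K_u$ a.e. The claim follows from~\eqref{usc}.

\medskip
{\bf Step 4: A Gaussian is extremal.}
The concave function $\ln a$ has a second-order Taylor expansion at almost every point of~$J$. Fix such a
point~$x_0$, and denote the second derivative there by $-\alpha\le0$. For even $d$, consider on $\R^d$ the functions
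$A(x)=\prod_i a(x_i)$ and $\Phi(x)=\prod_iF(x_i)$. Then $A\in\cL_d$ and $K_A(x,y)=\prod_iK_a(x_i,y_i)$, so
$\|\Phi\|_r=1$ and $\|T_{K_A}\Phi\|_s=M^d$.

The weight and the scalar product are invariant under rotations. We may thus apply~\eqref{split} in an orthonormal
basis whose last vector is $v=d^{-1/2}(1,-1,\dots,1,-1)^\top$. Writing $A_z(t)=A(z+tv)$ and $\Phi_z(t)=\Phi(z+tv)$
for $z\in v^\perp$, and using $M_{d-1}\le M^{d-1}$, we obtain
$$
M^r\le\int_{v^\perp}\|K_{A_z}\|^r\,\|\Phi_z\|_r^r\dd z,\qquad\mbox{while}\qquad
\int_{v^\perp}\|\Phi_z\|_r^r\dd z=1 .
$$
Here $\|K_{A_z}\|\le M$ for all $z$, and $\|\Phi_z\|_r>0$ for $z\in J^d$. Consequently $A_z$ is extremal for almost
every $z$ in the relatively open set $v^\perp\cap J^d$.

This set contains $z_0=(x_0,\dots,x_0)^\top$. Let $z\to z_0$ along points for which $A_z$ is extremal.
Since $a$ has at most two discontinuities, $A_z(t)\to A_{z_0}(t)$ for all but finitely many~$t$. By Step~3,
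$A_{z_0}$ is extremal, and so is its multiple
$$
u_d(t)=\Bigl(\frac{a(x_0+t/\sqrt d)\;a(x_0-t/\sqrt d)}{a(x_0)^2}\Bigr)^{d/2}.
$$
As $d\to\infty$, $u_d(t)\to u(t)=e^{-\alpha t^2/2}$ for every~$t$. By Step~3 again, $u$ is extremal.
If $\alpha=0$, then $K_u(x,y)=0$ for $y\ne0$, contrary to $M>0$. So $\alpha>0$ and
$$
K_u(x,y)=\exp\Bigl(-\tfrac12\bigl(\sqrt\alpha\,x-y/\sqrt\alpha\bigr)^2\Bigr).
$$
In the bilinear form of $T_{K_u}$, discard the weights $w\le1$ and pass to the variables $\sqrt\alpha\,x$ and
$y/\sqrt\alpha$. This substitution preserves both $\mathrm{d}x\dd y$ and the product of the two $L_r$ norms.
Fact~\ref{f:young} now gives $M\le C_\rho$.
\end{proof}

\subsection{The Sample Size}

The next lemma turns Theorem~\ref{th:kernel} into a probability bound. The sets $A$ and $E$ in it will be needed in
Section~\ref{S:convex}.

\begin{lemma}
\label{l:prob}
Let $\xi\in Q$ and $c\in\R^n$ be independent random vectors with densities bounded by $L_1$ and~$L_2$, and let
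$m>0$ satisfy $L_1L_2\le m^{-n}\vol(B)^{-2}$. Then, for $\delta\in(0,1)$ and Borel sets $A,E\subset\R^n$,
$$
\Prob\{D(\xi,c)\le m\delta,\ \xi\in A,\ c\in E\}\le
\kappa_n(2\delta-\delta^2)^{n/2}\sqrt{\Prob\{\xi\in A\}\,\Prob\{c\in E\}}\,.
$$
\end{lemma}

\begin{proof}
Put $\rho=1-\delta$ and $\lambda=n\rho/\bigl(m(1-\rho^2)\bigr)$. The kernel
$$
K(x,y)=e^{-\lambda D(x,y/\lambda)}=e^{\lambda f(x)}\,e^{-\lambda\eta^*(y/\lambda)}\,e^{x^\top y},
$$
extended by zero for $x\notin Q$, is admissible. Let $F$ be the density of $\xi$ times the indicator of~$A$, and let $G$
be the density of $\lambda c$ times the indicator of $\lambda E$. Then
$$
\|F\|_r\le L_1^{1/s}\,\Prob\{\xi\in A\}^{1/r},\qquad \|G\|_r\le(\lambda^{-n}L_2)^{1/s}\,\Prob\{c\in E\}^{1/r}.
$$
By Markov's inequality and Theorem~\ref{th:kernel}, the probability in question is at most
$e^{\lambda m\delta}C_\rho^{\,n}\|F\|_r\|G\|_r$. Our choice of $\lambda$ gives $\lambda m\delta=n/s$ and
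$C_\rho(\lambda m)^{-1/s}=\sqrt{1-\rho^2}\,(2\pi/n)^{1/s}$. So the probability is at most
$$
(1-\rho^2)^{n/2}\Bigl[\frac{(2\pi e/n)^n}{\vol(B)^2}\Bigr]^{1/s}
\bigl(\Prob\{\xi\in A\}\,\Prob\{c\in E\}\bigr)^{1/r}.
$$
By Stirling's inequality, the bracket equals $(2e/n)^n\Gamma(\frac n2+1)^2\le\pi ne^{1/(3n)}\le\kappa_n^2$.
It remains to use $1/s<1/2<1/r$ and $1-\rho^2=2\delta-\delta^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{th:main}
Let $Q\subset\R^n$ be a compact set of positive volume, let $f$ be a bounded Borel function on~$Q$, and let
$\xi\sim\cU(Q)$ and $c\sim\cU(\sigma B)$ be independent. For every $\delta\in(0,1)$,
\begin{equation}
\label{main}
\Prob\{D(\xi,c)\le\delta\sigma R\}\le\kappa_n(2\delta-\delta^2)^{n/2}.
\end{equation}
Hence absolute accuracy $\delta$ requires
$$
N_{\min}\ge\cN\bigl(\kappa_n(2\delta-\delta^2)^{n/2}\bigr).
$$
For $Q=B$, $f(x)=-\|x\|^2/2$ and $\sigma=1$, the probability in~\eqref{main} is at least
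$\kappa_n^{-1}(2\delta-\delta^2)^{n/2}$.
\end{theorem}

\begin{proof}
For the first two assertions, apply Lemma~\ref{l:prob} with $m=\sigma R$ and $A=E=\R^n$, and then~\eqref{jensen}.

In the example, $D(\xi,c)=\|\xi-c\|^2/2$. The set $B\cap(B+z)$ consists of two caps of height $1-\|z\|/2$, so
$\xi-c$ has density $2q_n(1-\|z\|/2)/\vol(B)$ at~$z$. Integrating over $\|z\|\le\sqrt{2\delta}$ and
using~\eqref{cap}, we bound the probability from below by
$$
(2\delta)^{n/2}\,\frac{\sqrt2}{\kappa_n}\Bigl(1-\frac\delta2\Bigr)^{(n+1)/2}
=\frac{\sqrt{2-\delta}}{\kappa_n}\,(2\delta-\delta^2)^{n/2},
$$
and $2-\delta>1$.
\end{proof}

In particular, the best possible exponential rate is exactly that of the ball.

\begin{corollary}
Fix $\delta\in(0,1)$ and $\theta\ge1$, and draw $N=\lceil\theta^n\rceil$ samples in the setting of
Theorem~\ref{th:main}. If $\theta<(2\delta-\delta^2)^{-1/2}$, the probability of reaching absolute accuracy $\delta$
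tends to~$0$ as $n\to\infty$, uniformly in $Q$, $f$ and $\sigma$. If $\theta>(2\delta-\delta^2)^{-1/2}$, it tends to~$1$
for $Q=B$ and $f=0$.
\end{corollary}

\begin{proof}
The first claim follows from~\eqref{main} and the union bound. In the second case $q(c)\ge q_n(\delta)$ for all
$c\in\sigma B$, and $Nq_n(\delta)\to\infty$ by~\eqref{cap}.
\end{proof}

Table~\ref{T:any} compares the universal bound with the values for the ball.

\begin{table}[h!]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$n$ & 10 & 15 & 50 & 100\\
\hline
Ball, linear objective & $8.9\cdot10^6$ & $3.6\cdot10^9$ & $3.1\cdot10^{27}$ & $8.2\cdot10^{52}$\\
Lower bound for any $Q$ and $f$ & $5.5\cdot10^4$ & $1.5\cdot10^7$ & $4.4\cdot10^{24}$ & $5.9\cdot10^{49}$\\
\hline
\end{tabular}
\caption{Sample sizes from Fact~\ref{f:ball} and Theorem~\ref{th:main}, with $\delta=0.05$ and $p=0.95$.}
\label{T:any}
\end{center}
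\end{table}

Consider again the box of Section~\ref{ssec:example}, with $n=100$, so that $R\ge\sqrt{2n/(\pi e)}>4.8$.
Add to the objective $x_1$ a random linear term with $\sigma=0.1$. An error of $0.1$ corresponds to $\delta<0.21$,
and Theorem~\ref{th:main} shows that the $59$ samples become more than $10^{20}$. The same bound holds with any
function in place of~$x_1$ and any set of the same volume in place of the box.

Correlated or nonuniform sampling does not help much. Suppose that the $N$ points are chosen independently of~$c$,
and that each has density at most $\Lambda/\vol(Q)$. By Lemma~\ref{l:prob} and the union bound, an error of at most
$\delta\sigma R\Lambda^{-1/n}$ has probability at most $N\kappa_n(2\delta-\delta^2)^{n/2}$.
With $\Lambda=1$, this covers randomly shifted grids and scrambled Sobol sequences in a box, as well as Markov chains
run from a uniform stationary distribution.

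\section{Main Results: Convex Sets}
\label{S:convex}

From now on $Q$ is a convex body and $f=0$, so that $\eta^*=h$.

\subsection{Absolute Accuracy}

The power of $\delta$ in~\eqref{main} is $n/2$, whereas for the ball it is $(n+1)/2$. Without convexity, this
difference is real even for linear objectives. Indeed, for fixed $n\ge2$ and $\delta\to0$, a spherical shell of
thickness $\delta$ and volume $\vol(B)$ has radius of order $\delta^{-1/(n-1)}$, and its caps of height $\delta$ have
volume of order $\delta^{n/2}$. Convexity restores the missing factor.

\begin{theorem}
\label{th:abs}
Let $Q\subset\R^n$, $n\ge2$, be a convex body. Let $\xi\sim\cU(Q)$, and let $u$ be an independent uniform unit vector.
For every $\delta\in(0,1)$,
$$
\Prob\{D(\xi,u)\le\delta R\}\le22\,(n+2)^{3/2}\,q_n(\delta).
$$
Hence absolute accuracy $\delta$ requires $N_{\min}\ge\cN\bigl(22(n+2)^{3/2}q_n(\delta)\bigr)$.
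\end{theorem}

\begin{proof}
We may assume that $R=1$ and that the centroid of $Q$ is the origin. Write $u=c/\|c\|$ with $c\sim\cU(B)$.
Since $D(\xi,c)\le D(\xi,u)$, it suffices to bound $\Prob\{D(\xi,c)\le\delta\}$. Split $\R^n\setminus\{0\}$ into
$$
E_0=\{h>1/2\},\qquad E_j=\{2^{-j-1}<h\le2^{-j}\},\quad j\ge1 .
$$
For $j\ge1$ we have $E_j\subset2^{-j}Q^\circ$, and $\vol(Q^\circ)\le\vol(B)$ by Fact~\ref{f:product}. Thus
$\Prob\{c\in E_j\}\le2^{-jn}$ for all $j\ge0$.

If $c\in E_j$ and $D(\xi,c)\le\delta$, then $c^\top\xi>(1-2^{j+1}\delta)h(c)$. So $\xi$ lies in
$A_j=Q\setminus(1-2^{j+1}\delta)Q$, where we take $A_j=Q$ if $2^{j+1}\delta\ge1$. In both cases
$\Prob\{\xi\in A_j\}\le2^{j+1}n\delta$. Applying Lemma~\ref{l:prob} with $m=1$ to each pair $A_j,E_j$, we get
$$
\Prob\{D(\xi,c)\le\delta\}\le\kappa_n(2\delta-\delta^2)^{n/2}\sqrt{2n\delta}\,\sum_{j\ge0}2^{-j(n-1)/2}.
$$
The sum is at most $2+\sqrt2$, and $\delta\le2\delta-\delta^2$. By~\eqref{cap}, the right-hand side is at most
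$2(2+\sqrt2)\kappa_n^2\sqrt n\,q_n(\delta)$. Finally, $2(2+\sqrt2)\pi<22$.
\end{proof}

\subsection{Relative Accuracy}

Relative accuracy is invariant under linear changes of variables, and so is the following bound.

\begin{theorem}
\label{th:rel}
Let $Q\subset\R^n$ be a convex body with the origin in its interior, and let $\xi\sim\cU(Q)$ and
$c\sim\cU(Q^\circ)$ be independent. If $0<\delta<m\le\min\{1,m(Q)\}$, then
$$
\Prob\{c^\top\xi\ge(1-\delta)h(c)\}\le5\,(n+2)^{3/2}\,q_n(\delta/m).
$$
Hence relative accuracy $\delta$ requires $N_{\min}\ge\cN\bigl(5(n+2)^{3/2}q_n(\delta/m)\bigr)$.
One may take $m=1/4$ for every body, and $m=1/2$ if $Q=-Q$.
\end{theorem}

\begin{proof}
Since $0<h(c)\le1$ almost surely, the event implies that $D(\xi,c)\le\delta$ and that $\xi$ is not an interior
point of $(1-\delta)Q$. The latter has probability at most $n\delta$. Put $\delta'=\delta/m\ge\delta$.
By Lemma~\ref{l:prob} and~\eqref{cap}, the probability is at most
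$$
\kappa_n\sqrt{n\delta'}\,(2\delta'-\delta'^2)^{n/2}\le\sqrt{2n}\,\kappa_n^2\,q_n(\delta'),
$$
and $\sqrt2\,\pi<5$. The other assertions follow from~\eqref{jensen} and Fact~\ref{f:product}.
\end{proof}

The recently announced proofs of the Mahler conjectures~\cite{OAI} raise the two constants to $e/(2\pi)$ and $2/\pi$.
Nothing else here depends on them.

\subsection{A Polytope That Is Easier Than the Ball}

The box and the $l_1$-ball have linear objectives that are harder than those on the Euclidean ball~\cite{PS}.
Together with Theorem~\ref{th:abs}, this might suggest that Theorem~\ref{th:rel} holds with $m=1$. It does not.

Let $v_i=(n-i+\frac12)/n$ for $i=1,\dots,n$. Let $P_n$ be the signed permutohedron, that is, the convex hull of all
vectors obtained from $(v_1,\dots,v_n)$ by permuting the coordinates and changing their signs.
The success probability for the hardest linear objective on it is
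$$
q_n^*(\delta)=\inf_{c\ne0}\Prob\{c^\top\xi\ge(1-\delta)h(c)\},\qquad\xi\sim\cU(P_n).
$$

\begin{theorem}
\label{th:perm}
We have $m(P_n)\to e/\pi$ as $n\to\infty$. Both $\liminf_n q_n^*(\delta)^{2/n}$ and $\limsup_n q_n^*(\delta)^{2/n}$
are equal to
$$
\frac\pi e\cdot2\delta\,\bigl(1+o(1)\bigr)\qquad\mbox{as }\delta\to0 .
$$
\end{theorem}

\begin{proof}
{\bf Step 1: The volume product.}
Let $x_1^*\ge\dots\ge x_n^*$ denote the ordered absolute values of the coordinates of a vector~$x$, and put
$x^*_{n+1}=0$. With $V_k=v_1+\dots+v_k=k(2n-k)/(2n)\ge k/2$, we have
\begin{equation}
\label{support}
h(c)=\sum_iv_ic_i^*=\sum_kV_k(c_k^*-c_{k+1}^*)\ge\tfrac12\sum_i|c_i| .
\end{equation}
If $x_i^*\le v_i+\varepsilon$ for all $i$, it follows that $c^\top x\le(1+2\varepsilon)h(c)$ for all~$c$, that is,
$x\in(1+2\varepsilon)P_n$.

Let $X$ be a random vector with independent coordinates, such that the average of the laws of $|X_1|,\dots,|X_n|$ is
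$\cU([0,1])$. The empirical distribution function of the $|X_i|$ has mean $t$ and variance at most $1/(4n)$ at
each $t\in[0,1]$. Being monotone, it converges to $t$ uniformly in probability. Hence $\max_i|X_i^*-v_i|\to0$ in
probability, and
\begin{equation}
\label{inside}
\Prob\{X\in(1+2\varepsilon)P_n\}\to1\quad\mbox{for every }\varepsilon>0 .
\end{equation}
Taking $X$ uniform on $[-1,1]^n\supset P_n$, we obtain $\vol(P_n)^{1/n}\to2$.

By~\eqref{support}, $P_n^\circ$ is made of $2^nn!$ simplices of volume $1/(n!\prod_kV_k)$. Thus
$\vol(P_n^\circ)=2(4n)^n/(2n)!$ and $n\vol(P_n^\circ)^{1/n}\to e^2$. Since $n\vol(B)^{2/n}\to2\pi e$, we get
$m(P_n)\to e/\pi$. Theorem~\ref{th:rel} and~\eqref{cap} now give $\limsup_nq_n^*(\delta)^{2/n}\le2\pi\delta/e$ for
$\delta<e/\pi$. It remains to prove the lower bound.

\medskip
{\bf Step 2: A pair of correlated uniform variables.}
Put $\lambda=1/\delta$. Let $\omega,\omega'$ be random unit vectors in $\R^3$ whose joint density, relative to
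the product of the uniform distributions, is $(\lambda/\sinh\lambda)\,e^{\lambda\omega^\top\omega'}$. Each is
uniform on the sphere, and
$$
\ME(\omega'\,|\,\omega)=L\omega,\qquad L=\coth\lambda-1/\lambda>1-\delta .
$$
Their third coordinates $U,U'$ are therefore uniform on $[-1,1]$ and satisfy $\ME(U'\,|\,U)=LU$.

Write $\lambda\omega^\top\omega'=\lambda UU'+\gamma\cos\varphi$, where $\varphi$ is the difference of the longitudes and
$\gamma=\lambda\sqrt{(1-U^2)(1-U'^2)}$. Put $Z(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{t\cos\varphi}\dd\varphi$.
Relative to $\cU([-1,1]^2)$, the pair $(U,U')$ has the positive continuous density
$$
\psi(U,U')=\frac{\lambda}{\sinh\lambda}\,e^{\lambda UU'}Z(\gamma).
$$
We have $\ME(\cos\varphi\,|\,U,U')=Z'(\gamma)/Z(\gamma)$ and $\ME\omega^\top\omega'=L$. Hence
$$
I:=\ME\ln\psi(U,U')=\ln\frac\lambda{\sinh\lambda}+\lambda L-\ME\chi(\gamma),\qquad
\chi(t)=\frac{tZ'(t)}{Z(t)}-\ln Z(t).
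$$
As $\lambda\to\infty$, the first two terms add up to $\ln(2\lambda/e)+o(1)$.

By Laplace's method, $Z(t)\sim e^t/\sqrt{2\pi t}$ and $t\bigl(1-Z'(t)/Z(t)\bigr)\to\frac12$ as $t\to\infty$.
So $\chi(t)-\frac12\ln(2\pi t/e)$ tends to $0$ at infinity. It is also bounded below on $(0,\infty)$, because $\chi$ is
continuous on $[0,\infty)$. Since $U$ and $U'$ are uniform, $\gamma\to\infty$ in probability, and
$\ME\ln\gamma=\ln(4\lambda/e^2)$. Therefore $\ME\chi(\gamma)\ge\frac12\ln(8\pi\lambda/e^3)-o(1)$, which gives
\begin{equation}
\label{info}
e^{-2I}\ge\frac{2\pi\delta}{e}\bigl(1-o(1)\bigr)\qquad\mbox{as }\delta\to0 .
\end{equation}

\medskip
{\bf Step 3: Every cap is large.}
Fix $\delta$, and take $\varepsilon\in(0,1)$ so small that $L-\varepsilon\ge(1-\delta)(1+2\varepsilon)$.
Let $X_1,\dots,X_n$ be independent, with $X_i$ distributed as $U'$ given $|U-v_i|\le1/(2n)$. Then $\ME X_i=Lv_i$,
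and $X_i$ has density $\psi_i/2$ on $[-1,1]$, where $\psi_i$ is the average of $\psi(t,\cdot)$ over $|t-v_i|\le1/(2n)$.

The conditioning intervals partition $[0,1]$, and $(U,U')$ has the same law as $(-U,-U')$. So the average of the laws
of the $|X_i|$ is $\cU([0,1])$, and~\eqref{inside} applies. The same symmetry and the convexity of $t\ln t$ give
$\sum_i\ME\ln\psi_i(X_i)\le nI$. The functions $\ln\psi_i$ are bounded uniformly in $i$ and~$n$. By Chebyshev's
inequality, with probability tending to one, $X$ lies in the set
$$
\Omega=\Bigl\{x\in[-1,1]^n\cap(1+2\varepsilon)P_n\colon\ \prod_i\psi_i(x_i)\le e^{n(I+\varepsilon)}\Bigr\}.
$$

Now let $c\ne0$. By the symmetries of $P_n$, we may assume that $c_1\ge\dots\ge c_n\ge0$ and $h(c)=1$.
Then $\ME c^\top X=L$, and $c^\top X\le2$ by~\eqref{support}. Markov's inequality for $2-c^\top X$ gives
$\Prob\{c^\top X\ge L-\varepsilon\}\ge\varepsilon/3$. So, for $n$ beyond a threshold independent of~$c$, the vector $X$
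lies in $\Omega_c=\{x\in\Omega\colon c^\top x\ge L-\varepsilon\}$ with probability at least $\varepsilon/4$.
The bound on its density in $\Omega$ yields
$$
\vol(\Omega_c)\ge\frac\varepsilon4\,2^ne^{-n(I+\varepsilon)} .
$$
The set $\Omega_c/(1+2\varepsilon)$ is contained in the cap $\{x\in P_n\colon c^\top x\ge1-\delta\}$, and
$\vol(P_n)\le2^n$. Thus $q_n^*(\delta)\ge\frac\varepsilon4(1+2\varepsilon)^{-n}e^{-n(I+\varepsilon)}$.
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $\liminf_nq_n^*(\delta)^{2/n}\ge e^{-2I}$.
Together with~\eqref{info}, this proves the theorem.
\end{proof}

For the ball, $q_n(\delta)^{2/n}\to2\delta-\delta^2$. Since $\pi>e$, for each sufficiently small $\delta$ every linear
function on $P_n$ needs exponentially fewer samples than on~$B$. As $\delta\to0$, the saving for the hardest objective tends to
$\sqrt{\pi/e}\approx1.075$ per dimension, which is exactly what the volume product in Theorem~\ref{th:rel} allows.

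\section{Conclusions}

The rate $(2\delta-\delta^2)^{-n/2}$ obtained in~\cite{PS} is the best that Monte Carlo can achieve on any feasible set
of the same volume, for any objective with a random linear term. For relative accuracy on convex bodies, a bound of the
same form holds with a correction by the volume product, and some correction is necessary.

Two questions remain. We have not determined whether the polynomial factors in Theorems~\ref{th:main}
and~\ref{th:abs} can be removed. Nor have we found the largest constant $m$ for which, up to subexponential factors,
the hardest objective on every symmetric body needs as many samples as the ball does at accuracy $\delta/m$.
By Theorems~\ref{th:rel} and~\ref{th:perm}, it lies between $1/2$ (or $2/\pi$, using~\cite{OAI}) and $e/\pi$.

\begin{thebibliography}{99}

\bibitem{BL} I.~B\'ar\'any and D.~G.~Larman, Convex bodies, economic cap coverings, random polytopes,
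\emph{Mathematika} 35 (1988), 274--291.

\bibitem{Be} W.~Beckner, Inequalities in Fourier analysis, \emph{Ann. of Math.} 102 (1975), 159--182.

\bibitem{BrL} H.~J.~Brascamp and E.~H.~Lieb, Best constants in Young's inequality, its converse, and its generalization
to more than three functions, \emph{Adv. Math.} 20 (1976), 151--173.

\bibitem{BGP} S.~Brazitikos, A.~Giannopoulos and M.~Pafis, Half-space depth of log-concave probability measures,
\emph{Probab. Theory Related Fields} 188 (2024).

\bibitem{CPT} G.~Carlier, P.~Pegon and L.~Tamanini, Convergence rate of general entropic optimal transport costs,
arXiv:2206.03347.

\bibitem{Kor} S.~Korsky, Sharp antipode-neighbor bounds in every dimension, arXiv:2610.14037.

\bibitem{Ku} G.~Kuperberg, From the Mahler conjecture to Gauss linking integrals,
\emph{Geom. Funct. Anal.} 18 (2008), 870--892.

\bibitem{Lieb} E.~H.~Lieb, Gaussian kernels have only Gaussian maximizers, \emph{Invent. Math.} 102 (1990), 179--208.

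\bibitem{MS} H.~Malamut and M.~Sylvestre, Convergence rates of the regularized optimal transport: disentangling
suboptimality and entropy, arXiv:2306.06940.

\bibitem{NT} S.~Nakamura and H.~Tsuji, The functional volume product under heat flow, arXiv:2401.00427.

\bibitem{OAI} OpenAI, \emph{The symmetric Mahler conjecture and its equality cases} and \emph{The Mahler conjecture for
general convex bodies}, preprints, September 2026, github.com/openai/math.

\bibitem{PZZ} A.~Pepelyshev, A.~Zhigljavsky and A.~\v{Z}ilinskas, Performance of global random search algorithms for
large dimensions, \emph{J. Global Optim.} 71 (2018), 57--71.

\bibitem{PS} B.~Polyak and P.~Shcherbakov, Why does Monte Carlo fail to work properly in high-dimensional optimization
problems?, arXiv:1603.00311.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

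\bibitem{ST} D.~A.~Spielman and S.-H.~Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes
polynomial time, \emph{J. ACM} 51 (2004), 385--463.

\end{thebibliography}

\end{document}
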